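# Rewarding Teamwork Exactly Takes Almost as Many Team Sizes as Evaluating It

Claude

*Autonomous unpublished manuscript*

## Abstract

If we only want to reward players fairly, do we need teams as varied as those needed to predict performance? Yan, Kroer and Peysakhovich showed that a cooperative game of order $k$ is identified by teams of $k$ different sizes. We ask how many sizes identify its Shapley Value alone. Gaussian quadrature suggests that $k/2$ should do. We prove that, because team sizes are integers, almost nothing can usually be saved. If the number of players $n$ is prime, all $k$ sizes are needed. For large $k$, at least $k-k^{0.53}$ sizes are needed for all $n$ outside a set of density at most $\exp(-k^{0.05})$, and $(1-o(1))k$ are needed for every $n$ up to a quasi-polynomial in $k$. Sizes that are asymptotically rational proportions of $n$ must number at least $k-3\log_2 k$. This follows from a bound of independent interest: a quadrature rule on $[0,1]$ with rational nodes that is exact in degree $k-1$ has at least $k-3\log_2 k$ nodes. We also construct infinite families in which $k-2$ sizes suffice, and show that $\lceil k/2\rceil$ is the exact threshold for approximate identification.

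## 1 Introduction

Suppose that we can observe how teams drawn from $n$ players perform, but only for a few team sizes. How many sizes do we need before each player's fair share is determined?

Yan, Kroer and Peysakhovich [1] model team performance by a cooperative game abstraction (CGA) of order $k$, in which at most $k$ players interact at a time. They first identify the CGA and then compute its Shapley Value (SV). Their identification theorems say that the first step takes $k$ team sizes.

There are two reasons to expect the SV alone to be much cheaper.

1. A CGA has about $n^k/k!$ parameters, but $O(n^{\lceil k/2\rceil})$ well-chosen teams determine its SV [2, 3].
2. The SV is an average, over team sizes, of a polynomial of degree $k-1$. Gaussian quadrature computes such an average from $\lceil k/2\rceil$ values.

However, Gaussian nodes are usually irrational, and a team has a whole number of members. We show that this restriction typically removes nearly all of the saving.

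**Our Contribution:** Let $\tau(n,k)$ be the least number of team sizes that, together with the value of the grand coalition, determine the SV of every CGA of order $k$. Classical quadrature gives $\lceil k/2\rceil\le\tau(n,k)\le k$. Our results are as follows.

(i) We prove that $\tau(n,k)=k$ for prime $n$, and that $\tau(n,k)=(1-o(1))k$ for most $n$, at all large orders simultaneously (Theorem 2 and Corollary 1). The requirement in [1] is therefore asymptotically optimal even when only payoffs are wanted.

(ii) We prove that rational quadrature nodes save at most $3\log_2k$ nodes over plain interpolation (Theorem 3).

(iii) We show that $\lceil k/2\rceil$ sizes give the SV of a bounded CGA with $\ell_1$ error $O(k^4/n)$, while fewer sizes leave an error that does not shrink with $n$ (Theorem 4).

(iv) We give infinite families with $\tau(n,k)\le k-3$, so the answer does depend on the arithmetic of $n$ (Theorem 5).

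## 2 Related Work

Earlier lower bounds either concern the whole game or count teams rather than team sizes.

**Identifying Characteristic Functions:** Games of order two were studied by Deng and Papadimitriou [4], and games of order $k$ by Grabisch [5] under the name $k$-additive. Our observation model is that of [1]. The necessity theorem there exhibits games that the data cannot distinguish. It does not show that their SVs differ, and Theorem 5 shows that the corresponding statement for the SV is false.

**Computing the Shapley Value:** Hu and Wang [2] compute the SV of an order $k$ game from its smallest and largest coalitions. The closest work is by Uribarri and Matakos [3], who determine the number of coalitions required up to a factor $1+O(1/n)$. Their rules use $k$ sizes besides the empty and grand coalitions. Their counting bound says nothing about the number of sizes, since one size may contain exponentially many teams.

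Owen [6] wrote the SV as an integral, and recent algorithms evaluate it with Gauss–Legendre nodes [7, 8]. Those nodes are inclusion probabilities, which may be irrational. The formula by team size in Fact 1 is a standard one; see Kolpaczki et al. [9].

**Quadrature with Rational Nodes:** The use of $p$-adic valuations to study Legendre polynomials is classical [10]. Sawa and Uchida [11] use a $2$-adic obstruction to exclude certain rational rules for the Gaussian weight whose degree is one below the maximum. Such results concern rules with about $k/2$ nodes. We know of no earlier lower bound of the form $(1/2+c)k$ with $c>0$, either for rational nodes on an interval or for integer nodes in a sum.

**Polynomials on Integer Points:** Theorem 2(a) adapts an idea of von zur Gathen and Roche [12], who bound the degree of symmetric Boolean functions by working modulo a prime near $n$. Theorem 4 uses the Ehlich–Zeller and Rivlin–Cheney argument as presented in [13], and a sensitivity bound for bounded polynomials from [14]. We reprove the versions that we need.

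## 3 Cooperative Game Theory Preliminaries

A game consists of players $A=\{1,\dots,n\}$ and a function $v:2^A\to\mathbb R$ with $v(\emptyset)=0$. Throughout, $1\le k\le n-1$.

**Definition 1.** A game is a **CGA of order $k$** if there are weights $\omega_S$ such that
$$v(C)=\sum_{S\subseteq C,\ 1\le|S|\le k}\omega_S .$$
Equivalently, $v$ is a polynomial of degree at most $k$ in the indicators $x_i=\mathbf 1[i\in C]$, with no constant term.

**Definition 2.** The **Shapley Value** $\varphi(v)\in\mathbb R^n$ has coordinates
$$\varphi_i(v)=\frac1n\sum_{S\subseteq A\setminus i}\binom{n-1}{|S|}^{-1}\big(v(S\cup i)-v(S)\big).$$

We write $(x)_j=x(x-1)\cdots(x-j+1)$. For a finite set $T$ of integers, $P_T(x)=\prod_{s\in T}(x-s)$.

## 4 Identifying the Shapley Value

### 4.1 Motivation

A natural measure of a player's impact compares teams with and without that player. For $1\le s\le n-1$, let $C$ be a uniformly random team of size $s$, and define the *plus-minus* of player $i$ as
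$$D_i(s)=\mathbb E[v(C)\mid i\in C]-\mathbb E[v(C)\mid i\notin C].$$

**Fact 1.** *For every game,*
$$\varphi_i(v)=\frac{v(A)}n+\frac1n\sum_{s=1}^{n-1}D_i(s).$$
*If $v$ has order $k$, then $D_i$ is a polynomial in $s$ of degree at most $k-1$.*

Our lower bounds use games in which the advantage of one player over another depends on the size of the team.

**Fact 2.** *Let $f$ be a polynomial of degree at most $k-1$. The game $v_f(C)=(x_1-x_2)f(|C|)$ has order $k$, satisfies $v_f(A)=0$, and has*
$$\varphi(v_f)=\Big(\frac1{n-1}\sum_{s=1}^{n-1}f(s)\Big)(1,-1,0,\dots,0).$$

### 4.2 Exact Identification

**Definition 3.** A set $T\subseteq\{1,\dots,n-1\}$ **identifies the SV** at order $k$ if any two CGAs of order $k$ that agree on $A$ and on all teams with size in $T$ have the same SV. We let $\tau(n,k)$ be the least size of such a set.

Supplying $v(A)$ for free only strengthens our lower bounds. If it is charged as one more size, the least total number of sizes is $\min\{k,\tau(n,k)+1\}$ (Appendix A.1).

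**Theorem 1 (Criterion for Identification).** *The following are equivalent.*

1. *$T$ identifies the SV at order $k$.*
2. *$\sum_{s=1}^{n-1}f(s)=0$ for every polynomial $f$ of degree at most $k-1$ that vanishes on $T$.*
3. *There are real weights $w_s$ with $\sum_{s=1}^{n-1}f(s)=\sum_{s\in T}w_sf(s)$ for every $f$ of degree at most $k-1$.*

*In particular, $\lceil k/2\rceil\le\tau(n,k)\le k$.*

Our main result places $\tau$ at the top of this range.

**Theorem 2 (Necessity for Identification).**

*(a) Let $p$ be the least prime with $p\ge n$. Then $\tau(n,k)\ge k-(p-n)$. In particular, if $n$ is prime, then $\tau(n,k)=k$ for every $k<n$.*

*(b) For all sufficiently large $k$,*
$$\tau(n,k)\ge k-k^{0.53}$$
*for every $n$ outside a set of upper density at most $\exp(-k^{0.05})$.*

*(c) Fix $B>0$ and $0<\varepsilon<1/2$. For all sufficiently large $k$ and every $n$ with $k<n\le\exp\big((\log k)^{3/2-\varepsilon}\big)$,*
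$$\tau(n,k)\ge k-\frac{k}{(\log k)^B}.$$

In each case we build a game $v_f$ that is zero on all the data, and show that its SV is nonzero by examining a single prime. For (a) the prime is just above $n$. For (b) and (c) we also use primes just below $k$ that have a multiple close to $n-1$.

The exceptional values of $n$ can be controlled for all orders at once.

**Corollary 1.** *For $K\ge2$, all but $O\big(X(\log K)^6/K\big)$ integers $n\le X$ satisfy*
$$\tau(n,k)\ge k-\frac{k}{\log k}\qquad\text{for every }k\text{ with }K\le k<n.$$
*The implied constant is absolute.*

### 4.3 Proportional Team Sizes

A protocol intended for many values of $n$ might prescribe singletons, pairs, a third of the players, half of them, and so on. For such protocols the bound is much sharper. It comes from a statement about ordinary integration.

**Theorem 3 (Rational Quadrature).** *Let $\alpha_1,\dots,\alpha_t$ be rational numbers, not necessarily distinct. Suppose that $\int_0^1f(x)\,dx=0$ for every polynomial $f$ of degree at most $k-1$ divisible by $\prod_j(x-\alpha_j)$. Then*
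$$t\ge k-3\lfloor\log_2k\rfloor .$$
*In particular, this bound holds for every quadrature rule for $\int_0^1$ that has $t$ rational nodes and is exact in degree at most $k-1$.*

The weights may be arbitrary real numbers, and the denominators of the nodes are unrestricted. For comparison, $\lceil k/2\rceil$ real nodes suffice, as do any $k$ distinct rational nodes.

**Corollary 2.** *Fix $k$ and $t$. Suppose that, along an infinite sequence of $n$, distinct sizes $s_1(n),\dots,s_t(n)$ identify the SV at order $k$, and each $s_j(n)/n$ tends to a rational limit. Then $t\ge k-3\lfloor\log_2k\rfloor$.*

## 5 Approximate Shapley Values

The obstruction above is arithmetic, so one may expect it to disappear when a small error is allowed. For bounded games it does.

**Theorem 4 (Approximate Identification).** *Let $k\ge2$ and $n\ge2k^2$. Consider CGAs of order $k$ with $|v(C)|\le1$ for all $C$, and suppose that $v(A)$ is known.*

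*(a) There is a linear estimator $\hat\varphi$ that uses at most $\lceil k/2\rceil$ team sizes and satisfies $\|\hat\varphi-\varphi(v)\|_1\le32k^4/n$ for every such game.*

*(b) For any set of fewer than $\lceil k/2\rceil$ sizes, every estimator has $\|\hat\varphi-\varphi(v)\|_1\ge1/(8k^2)$ on some such game.*

For large prime $n$ there are thus three regimes. Below $\lceil k/2\rceil$ sizes, the best worst-case error is bounded away from zero. From $\lceil k/2\rceil$ to $k-1$ sizes, it is positive but $O(k^4/n)$. At $k$ sizes, it is zero.

## 6 Examples

**Fourteen Players:** For $n=14$, every CGA of order six satisfies
$$\varphi_i(v)=\frac{v(A)}{14}+\frac{91D_i(2)+143D_i(7)+91D_i(12)}{350}.$$
To check this, put $z=s-7$. The sums of $1,z^2,z^4$ over $1\le s\le13$ are $13,182,4550$, and the odd powers sum to zero. The weights $91/25,\ 143/25,\ 91/25$ at $z=-5,0,5$ reproduce these values, so Fact 1 gives the formula.

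Hence $\tau(14,6)=3$. The next prime is $17$, so Theorem 2(a) is tight here. The game itself is not identified, since $v_f$ with $f=P_{\{2,7,12\}}$ vanishes on all the data.

**Infinite Families:** The example extends to arbitrarily high orders.

**Theorem 5 (Sufficiency for Identification).** *Let $k\ge6$ be even, with $3(k-1)$ not a perfect square. Then $\tau(n,k)\le k-3$ for infinitely many $n$. For these $n$, a total of $k-2$ sizes, including the grand coalition, identifies the SV.*

For instance, with $k=8$ and $n=54$ the construction gives $T=\{1,10,27,44,53\}$.

## 7 Conclusion

Identifying only the SV of a CGA saves many teams, but for most $n$ it saves very few team sizes. The factor of two offered by Gaussian quadrature returns once a small error is accepted.

Two gaps remain. First, for fixed $k$, the exceptional set in Theorem 2(b) has small density, but we do not prove that its density is zero. Our bounds do not exclude $\tau(n,k)=\lceil k/2\rceil$ for some very large exceptional $n$. Second, our constructions achieve only $k-\tau(n,k)\ge3$, and we do not know whether this difference is bounded.

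## 8 Broader Impact

A fitted CGA always returns a payoff vector. With too few team sizes, another CGA may fit the same data perfectly and pay the players differently. Theorem 1 gives a linear test for this ambiguity that can be run before payments are made.

## A Appendix

### A.1 Identification Theorem Proofs

**Proof of Theorem 1.** Suppose that (1) holds and that $f$ is as in (2). The game $v_f$ agrees with the zero game on all the data, so its SV is zero. Fact 2 gives (2).

Condition (2) says that summation vanishes on the common kernel of the evaluations at the points of $T$. It is therefore a linear combination of those evaluations, which is (3).

Given (3), Fact 1 yields
$$\varphi_i(v)=\frac{v(A)}n+\frac1n\sum_{s\in T}w_sD_i(s).$$
This depends only on the data, so (1) holds.

Any $k$ sizes satisfy (2), because then $f=0$. If $2|T|\le k-1$, then $f=P_T^2$ violates (2). ∎

**Remark:** Suppose that $v(A)$ is not supplied. If $|T|\le k-1$, the game $|C|\,P_T(|C|)$ has order $k$ and vanishes on the data. Its value at $A$ is nonzero, so its SV is nonzero. If $|T|=k$, the data determine $v(A)$, because the mean of $v$ over teams of size $s$ is a polynomial in $s$ of degree at most $k$ that vanishes at $0$. This gives the total $\min\{k,\tau(n,k)+1\}$.

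**Proof of Theorem 2(a).** Suppose that $|T|\le k-1-(p-n)$, and set
$$f(x)=P_T(x)\prod_{u=n}^{p-1}(x-u).$$
This integer polynomial vanishes on $T$ and has degree at most $k-1\le p-2$.

For $0\le j\le p-2$ we have $\sum_{x=0}^{p-1}x^j\equiv0\pmod p$. Since $f$ vanishes at $n,\dots,p-1$, it follows that
$$\sum_{s=1}^{n-1}f(s)\equiv-f(0)\pmod p.$$
All roots of $f$ lie in $\{1,\dots,p-1\}$, so $p\nmid f(0)$. The sum is nonzero, and by Theorem 1 the set $T$ does not identify the SV. ∎

The remaining parts use a second obstruction.

**Lemma 1.** *Let $p\le k$ be prime, and let $r$ be the distance from $n-1$ to the nearest multiple of $p$. Then $\tau(n,k)\ge p-r$.*

*Proof.* Let $m$ be a nearest multiple. It is positive because $n-1\ge p$. Let $E$ be the symmetric difference of $\{1,\dots,n-1\}$ and $\{1,\dots,m\}$, so that $|E|=r$.

Suppose that $|T|\le p-r-1$, and set
$$f(x)=x^{\,p-1-r-|T|}P_T(x)P_E(x).$$
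This is a monic integer polynomial of degree $p-1\le k-1$. It vanishes on $T$, and $\sum_{s=1}^{n-1}f(s)=\sum_{s=1}^mf(s)$.

Write $f(x)=\sum_{j=0}^{p-1}c_j(x-1)_j$, with integers $c_j$ and $c_{p-1}=1$. Since $\sum_{s=1}^m(s-1)_j=(m)_{j+1}/(j+1)$,
$$\frac1m\sum_{s=1}^mf(s)=\sum_{j=0}^{p-2}c_j\frac{(m-1)_j}{j+1}+\frac{(m-1)_{p-1}}p .$$
The denominators in the sum on the right are prime to $p$. The numerator of the last term is prime to $p$, because $p\mid m$. The total is therefore nonzero, and Theorem 1 applies. ∎

We use three known results about primes.

**(P1) Short intervals [15].** There is $c>0$ such that, for all large $x$, the interval $(x,x+x^{0.525}]$ contains at least $cx^{0.525}/\log x$ primes.

**(P2) Equidistribution [16, Proposition 1.12(ii), one-variable case].** Fix $\eta,B'>0$. Let $P\ge2$, let $I\subseteq[P,2P]$ be an interval, and let $|N|\le\exp((\log P)^{3/2-\eta})$. For every smooth $1$-periodic function $W$,
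$$\sum_{p\in I}W(N/p)=\int_IW(N/u)\frac{du}{\log u}+O_{\eta,B'}\big(\|W\|_{C^3}P(\log P)^{-B'}\big),$$
where the sum runs over primes.

**(P3) Large sieve [17].** Suppose that a set of integers in $[1,X]$ avoids $\rho_p<p$ residue classes modulo each prime $p$. For every $Q\ge1$, its size is at most
$$(X+Q^2)\Big/\sum_{\substack{q\le Q\\ q\text{ squarefree}}}\ \prod_{p\mid q}\frac{\rho_p}{p-\rho_p}.$$

**Lemma 2.** *Let $k$ be sufficiently large, let $k^{0.53}\le g\le k/2$, and let $\mathcal P$ be the set of primes in $[k-g/2,k]$. Then $|\mathcal P|\ge c'g/\log k$ for an absolute constant $c'>0$. The integers $n>k$ with $\tau(n,k)<k-g$ avoid at least $g/2$ residue classes modulo each $p\in\mathcal P$.*

*Proof.* The first claim follows by applying (P1) to consecutive subintervals. If $n-1$ is within $g/2$ of a multiple of some $p\in\mathcal P$, then Lemma 1 gives $\tau(n,k)\ge k-g$. This excludes $2\lfloor g/2\rfloor+1\ge g/2$ distinct classes. ∎

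**Proof of Theorem 2(b).** Take $g=k^{0.53}$ in Lemma 2. By the Chinese remainder theorem, the exceptional $n$ have upper density at most
$$\Big(1-\frac g{2k}\Big)^{|\mathcal P|}\le\exp\Big(-\frac{c'k^{0.06}}{2\log k}\Big).$$
For large $k$ this is at most $\exp(-k^{0.05})$. ∎

**Proof of Theorem 2(c).** If $n\le k^{3/2}$, then part (a) and (P1) give $\tau(n,k)\ge k-n^{0.525}\ge k-k^{0.8}$, which suffices.

Now let $n>k^{3/2}$. Put
$$N=n-1,\qquad\delta=\tfrac12(\log k)^{-B},\qquad I=[(1-\delta)k,\,k].$$
Choose a smooth $1$-periodic function $W\ge0$ that equals $1$ within distance $\delta/2$ of an integer, vanishes beyond distance $\delta$, and has $\|W\|_{C^3}=O(\delta^{-3})$.

As $u$ runs over $I$, the variable $y=N/u$ covers an interval of length at least $\delta N/k\ge2$. That interval contains at least $\delta N/(2k)$ full periods, and each contributes at least $\delta$ to $\int W(y)\,dy$. Moreover, $|du/dy|=u^2/N\ge k^2/(4N)$. Hence
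$$\int_IW(N/u)\frac{du}{\log u}\ge\frac{\delta^2k}{8\log k}=\frac{k}{32(\log k)^{2B+1}}.$$

Apply (P2) with $P=k/2$, $\eta=\varepsilon/2$ and $B'=5B+2$. The error is $O(k(\log k)^{-2B-2})$, which is smaller than the integral for large $k$. So some prime $p\in I$ has $W(N/p)>0$. For this prime, $n-1$ is within $\delta k$ of a multiple of $p$. Lemma 1 gives $\tau(n,k)\ge k-2\delta k$. ∎

**Proof of Corollary 1.** We may assume that $K$ is large. Fix $k\ge K$, and call $n>k$ *bad* if $\tau(n,k)<k-k/\log k$. By Theorem 2(c), every bad $n$ exceeds $k^4$. So we need only consider $k$ with $k^4<X$.

Apply Lemma 2 with $g=k/\log k$, and then (P3) with $Q=k^2$. Products of two distinct primes of $\mathcal P$ contribute at least
$$\binom{|\mathcal P|}2\Big(\frac g{2k}\Big)^2=\Omega\Big(\frac{k^2}{(\log k)^6}\Big)$$
to the denominator in (P3). There are therefore $O(X(\log k)^6/k^2)$ bad integers $n\le X$. Summing over $k\ge K$ proves the claim. ∎

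### A.2 Rational Quadrature Proofs

The integral of $x^{a_1}(1-x)^{a_2}$ is known exactly. Modulo $2$, every product of primitive linear factors has this form. We use the spare degrees to move the exponents to a position where the even correction terms cannot cancel the main term.

Put $d=k-1$ and $L=\lfloor\log_2k\rfloor$, and let $\nu$ be the $2$-adic valuation. Define
$$E_1=x,\qquad E_2=1-x,\qquad E_3=1,\qquad \Delta=\{a\in\mathbb Z_{\ge0}^3:\ a_1+a_2+a_3=d\}.$$
For $a,b\in\Delta$, let $\operatorname{dist}(a,b)=\frac12\|a-b\|_1$. This is at least $|a_e-b_e|$ for each coordinate $e$. Finally, let
$$M_a=E_1^{a_1}E_2^{a_2}E_3^{a_3},\qquad V(a)=-\nu\Big(\int_0^1M_a\Big)=\nu\Big(\frac{(a_1+a_2+1)!}{a_1!\,a_2!}\Big).$$
Call $a$ a *peak* if $V(b)-V(a)<\operatorname{dist}(a,b)$ for every $b\in\Delta\setminus\{a\}$.

**Lemma 3.** *Every point of $\Delta$ is within distance $L$ of a peak.*

*Proof.* By Legendre's formula,
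$$V(a)=\sum_{j\ge1}\left(\Big\lfloor\frac{a_1+a_2+1}{2^j}\Big\rfloor-\Big\lfloor\frac{a_1}{2^j}\Big\rfloor-\Big\lfloor\frac{a_2}{2^j}\Big\rfloor\right).$$
Each summand is $0$ or $1$, and it is $0$ when $2^j>k$. Thus $0\le V\le L$ on $\Delta$.

From a point that is not a peak, we can move to another point so that $V$ increases by at least the distance moved. Each move has length at least $1$. Repeating this, we reach a peak after a total distance of at most $L$. ∎

**Proof of Theorem 3.** Suppose that $t\le d-3L$. Each $\alpha_j$ is the root of a linear polynomial $\ell_j$ with coprime integer coefficients. Modulo $2$, this polynomial equals exactly one of $E_1,E_2,E_3$. So
$$\ell_j=E_{e(j)}+2u_jE_1+2w_jE_3\tag{1}$$
for some $e(j)\in\{1,2,3\}$ and integers $u_j,w_j$. Let $t_e$ be the number of $j$ with $e(j)=e$.

Since $t_1+t_2+t_3+3L\le d$, some point of $\Delta$ has its $e$th coordinate at least $t_e+L$ for each $e$. By Lemma 3, there is a peak $a$ with $a_e\ge t_e$ for each $e$. Set
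$$f=\prod_{j=1}^t\ell_j\cdot\prod_{e=1}^3E_e^{\,a_e-t_e}.$$
This polynomial has degree at most $d$ and is divisible by $\prod_j(x-\alpha_j)$.

Expand $f$ using (1). Choosing $E_{e(j)}$ from every $\ell_j$ gives $M_a$, whose integral has valuation $-V(a)$.

Every other term chooses one of the two even summands in $h\ge1$ of the factors. It is an integer multiple of $2^hM_b$ for some $b\in\Delta$ with $\operatorname{dist}(a,b)\le h$. Its integral therefore has valuation at least $h-V(b)$, and
$$h-V(b)>-V(a).$$
For $b=a$ this holds because $h\ge1$. For $b\ne a$ it holds because $a$ is a peak.

Hence $\nu(\int_0^1f)=-V(a)$. In particular $\int_0^1f\ne0$, contradicting the hypothesis.

For the last assertion, a quadrature rule returns zero on every polynomial that vanishes at its nodes, so an exact rule satisfies the hypothesis. ∎

**Proof of Corollary 2.** Assume $t<k$, and let $\alpha_j=\lim s_j(n)/n$. For every polynomial $q$ of degree at most $k-1-t$, Theorem 1 gives
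$$\frac1n\sum_{s=1}^{n-1}q\Big(\frac sn\Big)\prod_{j=1}^t\Big(\frac sn-\frac{s_j(n)}n\Big)=0.$$
Letting $n\to\infty$ gives $\int_0^1q(x)\prod_j(x-\alpha_j)\,dx=0$. Now apply Theorem 3. ∎

### A.3 Approximation Theorem Proofs

We use Markov's inequality: a polynomial of degree at most $d$ that is bounded by $M$ on an interval of length $\ell$ has derivative bounded by $2d^2M/\ell$ there. Throughout this subsection, $k\ge2$ and $n\ge2k^2$.

**Lemma 4.** *If $\deg f\le k-1$ and $|f(s)|\le M$ for $s=1,\dots,n-1$, then $|f'|\le4k^2M/n$ on $[1,n-1]$.*

*Proof.* Let $\lambda$ be the maximum of $|f'|$ on this interval. Then $|f|\le M+\lambda/2$ there. By Markov's inequality,
$$\lambda\le\frac{2(k-1)^2}{n-2}\Big(M+\frac\lambda2\Big)\le\frac{2k^2}n\Big(M+\frac\lambda2\Big)\le\frac{2k^2M}n+\frac\lambda2 .$$
Rearranging proves the claim. ∎

**Lemma 5.** *If $v$ has degree at most $k$ in the indicators and $|v|\le1$, then $\sum_i|D_i(s)|\le16k^2$ for $s=1,\dots,n-1$.*

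*Proof.* Fix $C,J\subseteq A$. Flip the membership in $C$ of each player in $J$ independently with probability $\theta$. The expected value of $v$ is a polynomial in $\theta$ of degree at most $k$, bounded by $1$ on $[0,1]$. Its derivative at $0$ is $\sum_{i\in J}(v(C\triangle i)-v(C))$, so this sum has absolute value at most $2k^2$. Taking the positive and negative increments separately gives
$$\sum_{i\in A}|v(C\triangle i)-v(C)|\le4k^2.\tag{2}$$

Let $s\le n/2$. Draw a uniform $(s-1)$-subset $C$ of $A\setminus i$, and then a uniform player $j\notin C\cup i$. Then $D_i(s)=\mathbb E[v(C\cup i)-v(C\cup j)]$, so
$$|D_i(s)|\le\mathbb E|v(C\cup i)-v(C)|+\mathbb E|v(C\cup j)-v(C)|.$$
By (2), the second term is at most $4k^2/(n-s)\le8k^2/n$. The first term equals
$$\frac n{n-s+1}\,\mathbb E\big[\mathbf 1[i\notin C']\,|v(C'\cup i)-v(C')|\big],$$
where $C'$ is a uniform $(s-1)$-subset of $A$. By (2), its sum over $i$ is at most $8k^2$. This proves the claim for $s\le n/2$.

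For $s>n/2$, apply the same argument to $C\mapsto v(A\setminus C)$, whose plus-minus at size $n-s$ is $-D_i(s)$. ∎

**Proof of Theorem 4.** (a) Take the Gaussian rule with $\lceil k/2\rceil$ nodes for counting measure on $\{1,\dots,n-1\}$. Its nodes $\xi_j$ lie in $[1,n-1]$, its weights $w_j$ are positive and sum to $n-1$, and it is exact in degree $k-1$. Let $s_j$ be an integer nearest to $\xi_j$, and define
$$\hat\varphi_i=\frac{v(A)}n+\frac1n\sum_jw_jD_i(s_j).$$
For signs $\sigma_i\in\{\pm1\}$, let $f=\sum_i\sigma_iD_i$. Lemmas 4 and 5 give $|f'|\le64k^4/n$ on $[1,n-1]$. By Fact 1,
$$\sum_i\sigma_i(\hat\varphi_i-\varphi_i(v))=\frac1n\sum_jw_j\big(f(s_j)-f(\xi_j)\big)\le\frac{32k^4}n.$$
Maximizing over the signs proves (a).

(b) If $|T|<\lceil k/2\rceil$, then $P_T^2$ has degree at most $k-1$. Let $f$ be its positive multiple whose maximum on $\{1,\dots,n-1\}$ is $1$.

By Lemma 4, $f\ge1/2$ at all points of $[1,n-1]$ within distance $n/(8k^2)$ of a maximizing integer. At least $n/(8k^2)$ of these points are integers. Since $f\ge0$, its mean on $\{1,\dots,n-1\}$ is at least $1/(16k^2)$. By Fact 2, $\|\varphi(v_f)\|_1\ge1/(8k^2)$.

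The games $v_f$ and $-v_f$ are bounded by $1$ and produce the same data. By the triangle inequality, any estimate has error at least $1/(8k^2)$ on one of them. ∎

### A.4 Construction of the Examples

**Proof of Theorem 5.** Put $m=k/2-2$, so that $k-1=2m+3$. We take $n=2c$, where $(c,y)$ is a large positive integer solution of
$$(k-1)y^2=3c(c-m)-m.\tag{3}$$

*Step 1: equation (3) has infinitely many solutions.* With $U=6c-3m$ and $H=12(k-1)$, it becomes
$$U^2-Hy^2=9m^2+12m.$$
One solution is $(c,y)=(m+1,1)$. Since $H$ is not a square, Pell's equation $\xi^2-H\eta^2=1$ has a solution in positive integers. Replacing $\xi+\eta\sqrt H$ by its square, we may assume that $\xi\equiv1\pmod6$.

Multiplying $U+y\sqrt H$ by $\xi+\eta\sqrt H$ gives a larger solution. It preserves $U$ modulo $6$, because $6\mid H$, so $c$ remains an integer.

Along these solutions, $y/c\to\sqrt{3/(k-1)}<1$. For all large solutions, the set
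$$T=\{1,\dots,m-1\}\cup\{c-y,\ c,\ c+y\}\cup\{n-m+1,\dots,n-1\}$$
therefore consists of $2m+1=k-3$ distinct sizes in $[1,n-1]$.

*Step 2: reduction to one equation.* Put $z=s-c$ and
$$W_j=(s-1)_j(n-1-s)_j=\prod_{u=1}^j\big((c-u)^2-z^2\big).$$
All sums below run over $1\le s\le n-1$. A polynomial of degree at most $k-1$ that vanishes on $T$ has the form $W_{m-1}\,z(z^2-y^2)\,q(z)$ with $\deg q\le2$. Terms that are odd in $z$ sum to zero. By Theorem 1, it remains to prove that
$$\sum z^4W_{m-1}=y^2\sum z^2W_{m-1}.\tag{4}$$

*Step 3: the moments.* Counting the $(2j+1)$-subsets of $\{1,\dots,n-1\}$ by their median gives
$$S_j:=\sum W_j=(j!)^2\binom{n-1}{2j+1}.$$
With $b_j=c-j-1$, we have
$$\frac{S_{j+1}}{S_j}=\frac{(j+1)b_j(2b_j-1)}{2j+3},\qquad z^2W_j=b_j^2W_j-W_{j+1}.$$
Consequently,
$$R_j:=\sum z^2W_j=\frac{b_jc}{2j+3}S_j,\qquad\frac{R_{j+1}}{R_j}=\frac{(j+1)(2b_j-1)(b_j-1)}{2j+5}.$$
Taking $j=m-1$ and $b=c-m$, we obtain
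$$\frac{\sum z^4W_{m-1}}{\sum z^2W_{m-1}}=b^2-\frac{R_m}{R_{m-1}}=b^2-\frac{m(2b-1)(b-1)}{2m+3}=\frac{3bc-m}{k-1}.$$
By (3) this equals $y^2$, which proves (4). ∎

### A.5 Proofs of Facts

**Proof of Fact 1.** Grouping the terms of Definition 2 by team size gives
$$n\varphi_i(v)=\sum_{s=1}^n\mathbb E\big[v(C)\bigm||C|=s,\ i\in C\big]-\sum_{s=0}^{n-1}\mathbb E\big[v(C)\bigm||C|=s,\ i\notin C\big].$$
The terms $s=n$ and $s=0$ are $v(A)$ and $0$. The remaining terms pair up to give $D_i(s)$.

For the degree bound, by linearity it suffices to consider $v(C)=\mathbf 1[S\subseteq C]$ with $|S|=j$ and $1\le j\le k$. Then
$$D_i(s)=\begin{cases}\dfrac{(s-1)_{j-1}}{(n-1)_{j-1}}&\text{if }i\in S,\\[3mm]\dfrac{(s-1)_j-(s)_j}{(n-1)_j}=-\dfrac{j\,(s-1)_{j-1}}{(n-1)_j}&\text{if }i\notin S.\end{cases}$$
Both expressions have degree $j-1$. ∎

**Proof of Fact 2.** Since $|C|=\sum_ix_i$, the game $v_f$ has degree at most $k$. The factor $x_1-x_2$ vanishes at $\emptyset$ and at $A$. For player $1$,
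$$D_1(s)=f(s)\Big(1-\frac{s-1}{n-1}+\frac s{n-1}\Big)=\frac n{n-1}f(s).$$
Exchanging players $1$ and $2$ negates the game, so $D_2=-D_1$ and $D_i=0$ for $i\ge3$. Fact 1 now gives the stated SV. ∎
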